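# A Convexity Proof of Peters' Criterion for Differentiability of the Probability of Error

Claude

*Autonomous unpublished manuscript*

## Abstract

For finitely many nonsingular normal populations, Peters determined the full-rank feature selection matrices $B$ at which the Bayes probability of error is Gateaux differentiable. This note gives a short proof of his theorem. It rests on the observation that the probability of correct classification is a convex function of the logarithms of the weighted densities. No estimate of Gaussian difference quotients is needed, and the densities are never differentiated explicitly. Differentiability at every local minimum of the error follows from the same convexity.

## 1. Introduction.

Consider $m$ normal populations in $\mathbb R^n$, with means $\mu_i$, positive definite covariance matrices $\Sigma_i$, and prior probabilities $\alpha_i>0$. (A population with prior zero affects nothing below and may be discarded.) For a $k\times n$ matrix $B$ of rank $k$, let $P_i(y,B)$ be the normal density on $\mathbb R^k$ with mean $B\mu_i$ and covariance $B\Sigma_iB^T$. The Bayes rule based on $y=Bx$ is correct with probability

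$$h(B)=\int_{\mathbb R^k}\max_{1\le i\le m}\alpha_iP_i(y,B)\,dy,$$

and errs with probability $g(B)=1-h(B)$. As in [7], we call $h$ Gateaux differentiable at $B$ when the two-sided limit

$$\delta h(B;C)=\lim_{s\to0}\frac{h(B+sC)-h(B)}{s}$$

exists for every $k\times n$ matrix $C$.

The problem of minimizing $g$ was studied by Guseman and Walker [5] and by Guseman, Peters and Walker [4]. Theorems 1 and 2 below are due to Peters [7]. His proof of Theorem 1 imports two computations: an integrable bound for the difference quotients, from [6], and an explicit formula for the differential of $P_i$, from [5]. He then compares the one-sided derivatives of $h$ and reads the criterion off that formula.

We keep his comparison of one-sided derivatives and eliminate both computations. Convexity in the log-densities takes the place of the bound. The formula is unnecessary because a normal log-density and its mean and covariance are smooth functions of each other.

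The tools are classical. Convexity in natural parameters is basic to exponential families [3], and linearizing inside a convex function is a standard device of nonsmooth analysis. The differentiation of integrals of convex functions is treated, for example, by Bertsekas [2]. The contribution here is their application to $h$.

## 2. Main Results.

Fix $B$ of rank $k$. Call $i$ and $j$ *tied* if $\alpha_iP_i(\cdot,B)\equiv\alpha_jP_j(\cdot,B)$, that is, if

$$\alpha_i=\alpha_j,\qquad B\mu_i=B\mu_j,\qquad B\Sigma_iB^T=B\Sigma_jB^T.$$

Let $S_1,\dots,S_r$ be the classes of tied indices, and put

$$R_\ell=\{y:\ \alpha_iP_i(y,B)>\alpha_jP_j(y,B)\ \text{ for all } i\in S_\ell,\ j\notin S_\ell\}.$$

These sets are open and disjoint. They cover almost all of $\mathbb R^k$, since two untied weighted densities agree only on the zero set of a nonzero polynomial, the difference of their logarithms.

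We use one textbook fact about convexity: *a finite convex function on an open convex subset of a finite-dimensional space is locally Lipschitz* [8, Theorem 10.4].

**Theorem 1.** *The function $h$ is Gateaux differentiable at $B$ if and only if*

$$\mu_i=\mu_j\quad\text{and}\quad\Sigma_iB^T=\Sigma_jB^T$$

*whenever $i$ and $j$ belong to a class $S_\ell$ with $R_\ell\ne\emptyset$.*

**Proof.** In the space of polynomials of degree at most two on $\mathbb R^k$, let $U$ be the open convex set of those whose quadratic part is negative definite. For $p=(p_1,\dots,p_m)\in U^m$ define

$$H(p)=\int_{\mathbb R^k}\max_i e^{p_i(y)}\,dy .$$

The integral is finite and its integrand is convex in $p$. Hence $H$ is convex, and so locally Lipschitz.

Fix $C$. For $s$ near $0$, the polynomials $\log\alpha_iP_i(\cdot,B+sC)$ trace smooth curves in $U$. Expand them, coefficient by coefficient, as $q_i+sv_i+O(s^2)$. The Lipschitz property gives

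$$h(B+sC)=\varphi(s)+O(s^2),\qquad\text{where }\ \varphi(s)=H(q+sv). \tag{1}$$

Thus $\delta h(B;C)$ exists exactly when the convex function $\varphi$ is differentiable at $0$.

The integrand $F(y,s)=\max_i e^{q_i(y)+sv_i(y)}$ of $\varphi$ is convex in $s$. Its difference quotients at $0$ therefore lie, for $0<|s|\le\varepsilon$, between those for $s=-\varepsilon$ and $s=\varepsilon$. These two are integrable for small $\varepsilon$, because $H$ is finite. So we may differentiate under the integral from either side. For $y\in R_\ell$ and $s$ near $0$,

$$F(y,s)=F(y,0)\max_{i\in S_\ell}e^{sv_i(y)},$$

and consequently

$$\varphi'_+(0)=\sum_\ell\int_{R_\ell}F(y,0)\max_{i\in S_\ell}v_i(y)\,dy,\qquad
\varphi'_-(0)=\sum_\ell\int_{R_\ell}F(y,0)\min_{i\in S_\ell}v_i(y)\,dy. \tag{2}$$

Here $F>0$, the sets $R_\ell$ are open, and the $v_i$ are polynomials. Hence the two derivatives agree if and only if $v_i\equiv v_j$ whenever $i,j\in S_\ell$ and $R_\ell\neq\emptyset$.

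It remains to interpret $v_i\equiv v_j$ for a tied pair. The logarithm of $\alpha_i$ times the normal density with mean $a$ and covariance $V$ is

$$-\tfrac12y^TV^{-1}y+y^TV^{-1}a+\text{constant}.$$

This polynomial depends smoothly on $(a,V)$, and $(a,V)$ is recovered smoothly from its coefficients. Tied populations have the same prior, and the same $(a,V)$ at $s=0$. By the chain rule, applied in both directions, $v_i\equiv v_j$ if and only if their transformed means and covariances have the same derivatives at $s=0$. With $d=\mu_i-\mu_j$ and $D=\Sigma_i-\Sigma_j$, this says

$$Cd=0,\qquad CDB^T+BDC^T=0. \tag{3}$$

If $d=0$ and $DB^T=0$, then (3) holds for every $C$, since $D$ is symmetric. Conversely, suppose (3) holds for every $C$. Then $d=0$, and the choice $C=BD$ gives $2(BD)(BD)^T=0$, so that $DB^T=0$. ∎

The proof also yields the differential. For $i\in S_\ell$ and $y\in R_\ell$ we have $F(y,0)v_i(y)=\alpha_i\,\delta P_i(y,B;C)$. So when the criterion holds, (1) and (2) give

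$$\delta g(B;C)=-\delta h(B;C)=-\sum_{\ell=1}^r\alpha_{i_\ell}\int_{R_\ell}\delta P_{i_\ell}(y,B;C)\,dy$$

for any choice of indices $i_\ell\in S_\ell$.

**Theorem 2.** *If $B$ is a local maximum point of $h$, then $\delta h(B;C)$ exists and equals zero for every $C$.*

**Proof.** By (1), maximality gives $\varphi'_+(0)\le0\le\varphi'_-(0)$. Convexity gives $\varphi'_-(0)\le\varphi'_+(0)$. Both derivatives therefore vanish. ∎

## 3. Concluding Remarks.

For two populations, a tie makes $R_1$ the whole of $\mathbb R^k$. Thus $g$ fails to be differentiable at $B$ precisely when the populations are tied at $B$ and either $\mu_1\ne\mu_2$ or $\Sigma_1B^T\ne\Sigma_2B^T$. This contains the four cases listed in [7].

The proof settles each direction separately: $\delta h(B;C)$ exists if and only if (3) holds for all pairs in every class $S_\ell$ with $R_\ell\ne\emptyset$. The corresponding intermediate step in [7] requires $CDB^T=0$, which is too strong for a single $C$. For example, take two populations in $\mathbb R^4$ with equal priors, zero means, and

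$$\Sigma_1=\begin{pmatrix}I&\frac12I\\ \frac12I&I\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}I&0\\0&I\end{pmatrix},\qquad B=(I\ \ 0),\qquad C=(0\ \ J),$$

where the blocks are $2\times2$ and $J\ne0$ is skew-symmetric. Then $(B+sC)D(B+sC)^T=\frac s2(J+J^T)=0$, so $h(B+sC)=\frac12$ for all $s$, although $CDB^T=\frac12J\ne0$. The statement of Peters' theorem is unaffected, since it concerns all $C$ at once.

Another possible route is through the directional differentiability of $L^1$ functionals, as in [1, Section 5.1]. That route would still require showing that $s\mapsto P_i(\cdot,B+sC)$ is differentiable in $L^1$, which is the kind of estimate that (1) avoids. The argument of [7], with its inputs from [5] and [6], is the only earlier proof of Theorem 1 known to me. I have not seen the full texts of [4], [5] or [6], and my description of those inputs follows [7].
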